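# The Gain Window for Cooperative Curve Tracking by Two Closely Spaced Agents

Claude

*Autonomous unpublished manuscript*

**Abstract.** Chatterjee and Wu proposed a gradient-free law for tracking a level curve $z=z_d$ with two agents, in which an agent that reads the value $z$ advances at speed $C+az$. We determine which gains work on a smooth simple closed level curve, for noise-free measurements and sufficiently small agent separation and tracking tolerance. The answer is an affine invariant closed interval $W$, possibly empty, of values of $\lambda=a/(C+az_d)$. In the interior of $W$, the agents circulate forever from an open set of initial states. Outside $W$, if the curve contains no straight segment, every motion that starts in formation within the tolerance stalls. For a convex curve and a field increasing outward, $W=[\lambda_*,\infty)$ with the sharp bound $\lambda_*\le A'/(2A)$, where $A$ is the enclosed area as a function of the level. For a nonconvex curve, $W$ is bounded. A curve admits a field for which $W$ has nonempty interior exactly when its tangent never turns back by $\pi$ or more.

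## I. Introduction

A small group of mobile sensors can outline a temperature front or a pollutant patch by following a level curve of the measured field. Since the field is not known in advance, the gains of the controller must be chosen from coarse information. It is therefore useful to know which features of the field decide whether a choice succeeds.

One approach uses a formation to estimate the gradient, as in the cooperative filters of Zhang and Leonard [2]. Gradient-free laws include the single-vehicle controllers of Matveev, Teimoori and Savkin [3] and of Dong and You [4], and the swarm strategy of Al-Abri and Zhang [5]. These works give sufficient conditions for their respective laws. Chatterjee and Wu [1] use two agents whose forward speeds increase with their readings, a mechanism that appears in the source seeking work of Wu, Couzin and Zhang [6]. Their analysis assumes an inequality between speed, curvature and gradient at every instant. We know of no earlier characterization of the gains for which this law works.

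In this paper, we ask when the difference of two speeds turns the pair by the right amount to carry it around a closed curve. For noise-free measurements and small separation and tolerance, we show that this is decided by an interval $W$ of values of one effective gain. Interior gains give locally stable circulation. Gains outside $W$ make every motion from the tolerance band stall, provided that the curve has no straight segment. The endpoints of $W$ are left undecided.

The window depends on the whole curve. For convex curves, we give a variational formula for its endpoint and a sharp sufficient condition that involves only the enclosed area. For nonconvex curves, large gains fail as well as small ones. The results also correct the convergence theorem of [1]: for the field $z=\|\mathbf r\|$, every choice of positive gains lies outside the window.

Several of our tools come from geometry. The reduced dynamics has a projective return map, as does the different equation that describes a bicycle. Lowering a parameter until this map is parabolic and then applying an isoperimetric inequality is the strategy of the proof of Menzin's conjecture for convex bicycle tracks [7], [8]. The convex body that appears at our threshold solves an $L_2$ Minkowski problem, and we estimate it by the method of Lutwak, Yang and Zhang [9]. The turning condition, and the monotone approximation that we use with it, come from Kaplan's work on close-to-convex functions [10].

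Section II states the problem. Section III defines the window and describes its geometry. Section IV proves that it governs the discontinuous closed-loop system. Section V treats test functions, including those of [1], and Section VI concludes.

## II. Problem Formulation

Let $z$ be a scalar field in the plane and let $z_d$ be the desired level.

**Assumption II.1.** The set $\{z=z_d\}$ has a simple closed component $\Gamma$. The field is smooth near $\Gamma$, and on $\Gamma$ its gradient is nonzero and points outward.

An inward gradient is covered by replacing $(z,z_d,a)$ with $(-z,-z_d,-a)$, which leaves the law below unchanged.

Parameterize $\Gamma$ counterclockwise by arc length as $\mathbf c(s)$, with period $L$. Let $\mathbf x_0$ be the unit tangent and $\mathbf y_0$ the outward unit normal. Write $\theta(s)$ for the angle of $\mathbf y_0$, so that the curvature is $\kappa=\theta'$ and $\oint\kappa\,ds=2\pi$. Put $g(s)=\|\nabla z(\mathbf c(s))\|$. We denote the enclosed area by $A$. Its derivative with respect to the level is
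$$A'=\oint \frac{ds}{g}.$$

The agents are at $\mathbf r_1,\mathbf r_2$ and read $z_i=z(\mathbf r_i)$. Put $\mathbf r_c=(\mathbf r_1+\mathbf r_2)/2$ and $z_c=(z_1+z_2)/2$. The line through the agents is the *baseline*. Let $\mathbf q=(\cos\phi,\sin\phi)$ point from $\mathbf r_1$ to $\mathbf r_2$, and let $\mathbf n=J\mathbf q$, where $J$ is rotation by $\pi/2$. The law of [1] is $\dot{\mathbf r}_i=v_{i,\mathbf q}\mathbf q+v_{i,\mathbf n}\mathbf n$, with
$$v_{i,\mathbf q}=k_1\big((\mathbf r_j-\mathbf r_i)\cdot\mathbf q-d_{ij}\big)+k_2\operatorname{sgn}\big((z_c-z_d)(z_1-z_2)\big),$$
$$v_{i,\mathbf n}=\begin{cases}C+az_i,&|z_c-z_d|<\varepsilon,\\0,&\text{otherwise.}\end{cases}$$
Here $j\ne i$, $d_{12}=-d_{21}=d$, and $k_1,k_2,d,\varepsilon>0$. In [1], $a$ and $C$ are positive. We require only that $\beta=C+az_d>0$, and we define the *effective gain*
$$\lambda=\frac{a}{C+az_d}.$$

The separation converges exponentially to $d$, and we take it equal to $d$ initially. With $D=(z_2-z_1)/d$, the closed loop is then
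$$\dot{\mathbf r}_c=\alpha\mathbf q+\chi\,(C+az_c)\,\mathbf n,\qquad \dot\phi=\chi aD. \tag{1}$$
Solutions are absolutely continuous, and $\alpha,\chi$ are measurable functions subject to the following rules.

- $|\alpha|\le k_2$, and $\alpha=-k_2\operatorname{sgn}((z_c-z_d)D)$ when $(z_c-z_d)D\ne0$.
- $0\le\chi\le1$, with $\chi=1$ when $|z_c-z_d|<\varepsilon$ and $\chi=0$ when $|z_c-z_d|>\varepsilon$.

Such solutions exist locally, and they include all Filippov solutions [11].

Fix a thin closed tubular neighborhood $U$ of $\Gamma$ in which $|z-z_d|$ is comparable to the distance from $\Gamma$. A *motion* is a maximal solution of (1) with $\mathbf r_c(0)\in U$ and $|z_c(0)-z_d|\le\varepsilon$. It *circulates* if its net number of laps along $\Gamma$ grows at least linearly in time. It *stalls* if $\int_0^\infty\chi\,dt<\infty$. Put $\delta=\max(d,\varepsilon)$.

**Problem 1.** Determine the gains for which there are circulating motions when $\delta$ is small, and decide when these motions achieve $z_c\to z_d$.

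## III. Gain Design

To find the relevant equation, suppose for the moment that $\mathbf r_c=\mathbf c(s)$ and that $d$ is negligible. Let $\gamma=\phi-\theta$ be the angle from the normal to the baseline. Then (1) gives $\dot s\cos\gamma=\chi\beta$ and $\dot\phi=\chi ag\cos\gamma$. Eliminating time gives
$$\frac{d\gamma}{ds}=\lambda g(s)\cos^2\gamma-\kappa(s). \tag{2}$$
This section studies (2) itself. Its relation to (1) is proved in Section IV.

**Definition.** A *profile* is an $L$-periodic solution of (2) with $|\gamma|\le\pi/2$. It is *transversal* if $|\gamma|<\pi/2$ everywhere. The *gain window* $W$ is the set of real $\lambda$ for which a profile exists.

Let $P_\lambda:\mathbb R\to\mathbb R$ be the increasing return map $\gamma(0)\mapsto\gamma(L)$. We need two facts about it.

First, let $\gamma_1,\gamma_2$ solve (2) with gains $\lambda_1<\lambda_2$. Their difference satisfies
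$$(\gamma_2-\gamma_1)'=f(s)(\gamma_2-\gamma_1)+(\lambda_2-\lambda_1)g\cos^2\gamma_2$$
with $f$ continuous. The last term is nonnegative. It cannot vanish throughout a period, since that would force $\kappa\equiv0$. Hence
$$\gamma_1(s_0)=\gamma_2(s_0)\ \Longrightarrow\ \gamma_1(s_0+L)<\gamma_2(s_0+L). \tag{3}$$
Thus $P_\lambda(x)$ is strictly increasing in $\lambda$, and periodic solutions with different gains never meet.

Second, consider the trace-free linear system
$$X'=\lambda\,(\nabla z\cdot X)\,\mathbf c',\qquad X\in\mathbb R^2. \tag{4}$$
If a nonzero solution has angle $\theta+\gamma$, then $\gamma$ solves (2) and $(\log\|X\|)'=\lambda g\sin\gamma\cos\gamma$. A periodic solution of (2) therefore gives an eigenvector of the monodromy matrix of (4), with an eigenvalue $\rho>0$. Its *multiplier* is
$$\mu=P_\lambda'(\gamma(0))=\exp\Big(-\lambda\oint g\sin2\gamma\,ds\Big)=\rho^{-2}.$$
We call the solution *hyperbolic* if $\mu\ne1$. In that case $P_\lambda$ has exactly two fixed points modulo $\pi$, with reciprocal multipliers. If $\mu=1$, the monodromy is a shear or the identity, and $P_\lambda(x)-x$ does not change sign.

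**Lemma III.1.** *The window is a closed interval, possibly empty, and is unchanged by invertible affine changes of coordinates. A gain is interior to $W$ if and only if it has a transversal hyperbolic profile. Every $\lambda\in W$ satisfies*
$$\lambda\ge\frac{\pi}{\sqrt{\det G}},\qquad G=\oint\nabla z\,\nabla z^{\mathsf T}\,\frac{ds}{g}.$$

*Proof.* Closedness follows from compactness of $[-\pi/2,\pi/2]$ and continuous dependence.

Let $\gamma_1,\gamma_2$ be profiles at gains $\lambda_1,\lambda_2$, and let $\lambda_1<\lambda<\lambda_2$. By (3), $P_\lambda(x)-x$ is positive at $\gamma_1(0)$ and negative at $\gamma_2(0)$. It therefore vanishes between them. The resulting periodic solution meets neither $\gamma_1$ nor $\gamma_2$, so it is a transversal profile. It is hyperbolic because $P_\lambda(x)-x$ takes both signs. Conversely, a transversal hyperbolic profile persists at nearby gains by the implicit function theorem.

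Profiles correspond to nonzero solutions of (4) such that $\nabla z\cdot X\ge0$ and $X(L)$ is a positive multiple of $X(0)$. These conditions, and (4) itself, are preserved by affine maps and by reparameterization. This proves the invariance.

The measure $ds/g$ is preserved by area-preserving linear maps, so such a map transforms $G$ by a congruence. We may thus assume that $G=\sqrt{\det G}\,I$. Integrating (2) gives
$$2\pi=\lambda\oint g\cos^2\gamma\,ds. \tag{5}$$
Hence $\lambda>0$ and $2\pi\le\lambda\operatorname{tr}G=2\lambda\sqrt{\det G}$. ∎

For a planar convex body $K$, let $|K|$ be its area and $h_K$ its support function. The mixed area is $V(K,K')=\frac12\oint_{\partial K'}h_K(\nu)\,ds$, where $\nu$ is the outward normal of $K'$. It is symmetric, satisfies $V(K,K)=|K|$, and obeys Minkowski's inequality $V(K,K')^2\ge|K||K'|$ [12].

**Theorem III.2.** *If $\Gamma$ is convex, then $W=[\lambda_*,\infty)$, where*
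$$\lambda_*=\max_K\frac{2|K|}{\oint h_K(\mathbf y_0)^2\,g\,ds} \tag{6}$$
*and $K$ ranges over convex bodies. Moreover,*
$$\frac{\pi}{\sqrt{\det G}}\le\lambda_*\le\frac{A'}{2A}. \tag{7}$$
*Equality holds on the right if and only if $(\mathbf c-\mathbf o)\cdot\nabla z$ is constant on $\Gamma$ for some point $\mathbf o$. Each $\lambda>\lambda_*$ has two transversal profiles, one with $\mu<1$ and one with $\mu>1$.*

*Proof.* Let $\gamma$ solve (2), and put $y=\gamma-\pi/2-j\pi$ for an integer $j$. Then $y'=f(s)y-\kappa$ with $f$ continuous. Since $\kappa\ge0$, the equality $y(s_0)=0$ implies $y(s_0+L)<0$. It follows that $P_\lambda(\pi/2)<\pi/2$. It also follows that every periodic solution is a transversal profile, up to a multiple of $\pi$.

If $\lambda g>\kappa$ everywhere, then $P_\lambda(0)>0$, so $P_\lambda$ has a fixed point. Lemma III.1 now gives $W=[\lambda_*,\infty)$, the lower bound in (7), and the last assertion.

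The profile at $\lambda_*$ is transversal and $\lambda_*$ is not interior, so $\mu=1$. The corresponding solution $X$ of (4) is therefore periodic. Put $h=X\cdot\mathbf y_0>0$. Since $X'=\lambda_*gh\,\mathbf x_0$, the closed curve $X$ has the same unit tangent as $\Gamma$. It bounds a convex body $K_*$ with $h_{K_*}(\mathbf y_0)=h$ and length element $\lambda_*gh\,ds$. Hence, for every $K$,
$$2|K_*|=\lambda_*\oint h^2g\,ds,\qquad 2V(K,K_*)=\lambda_*\oint h_K(\mathbf y_0)\,hg\,ds.$$
The inequalities of Minkowski and Cauchy–Schwarz give
$$4|K||K_*|\le4V(K,K_*)^2\le2\lambda_*|K_*|\oint h_K(\mathbf y_0)^2g\,ds,$$
with equality for $K=K_*$. This proves (6).

Now take $K$ to be the region bounded by $\Gamma$, and compute the mixed area on $\Gamma$ instead:
$$4A|K_*|\le\Big(\oint h\,ds\Big)^2\le\oint h^2g\,ds\oint\frac{ds}{g}=\frac{2|K_*|A'}{\lambda_*}.$$
This is the upper bound in (7).

Equality forces $gh$ to be constant. Then $X'$ is a constant multiple of $\mathbf c'$, so $X$ is a multiple of $\mathbf c-\mathbf o$ for some $\mathbf o$, and $(\mathbf c-\mathbf o)\cdot\nabla z$ is constant. Conversely, suppose this quantity is constant. Integrating it against $ds/g$ shows that it equals $2A/A'$. Using the region bounded by $\Gamma-\mathbf o$ in (6) then gives $\lambda_*\ge A'/(2A)$. ∎

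The condition $\lambda>A'/(2A)$ says that, from one level to the next, the speed $C+az$ grows at a greater relative rate than $\sqrt A$. No curvature bound is needed. If $z$ is convex on the enclosed region, with minimum $z_{\min}$ at $\mathbf o$, then $(\mathbf c-\mathbf o)\cdot\nabla z\ge z_d-z_{\min}$. Integrating against $ds/g$ and using (7) gives
$$\lambda_*\le\frac1{z_d-z_{\min}},$$
whatever the size and shape of the curve.

**Theorem III.3.** *Fix a smooth simple closed curve $\Gamma$, and consider the fields that satisfy Assumption II.1 for it.*

1. *If $\Gamma$ is not convex, then $W$ is bounded for every field and empty for some field.*
2. *There is a field for which $W$ has nonempty interior if and only if*
$$\int_{s_1}^{s_2}\kappa\,ds>-\pi\quad\text{for all }s_1<s_2. \tag{8}$$

*Proof.* 1) Choose an arc $I$ of length $\ell$ on which $\kappa\le-\kappa_0<0$. Let $\lambda\in W$ and put $\omega=\lambda\min_Ig>0$. A profile satisfies $\gamma'\ge\kappa_0+\omega\cos^2\gamma$ on $I$, so
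$$\ell\le\int_{-\pi/2}^{\pi/2}\frac{d\gamma}{\kappa_0+\omega\cos^2\gamma}=\frac{\pi}{\sqrt{\kappa_0(\kappa_0+\omega)}}.$$
Thus $\lambda\min_Ig\le\pi^2/(\kappa_0\ell^2)$, and $W$ is bounded.

Every smooth positive periodic $g$ comes from a field, namely $z(\mathbf c(s)+u\mathbf y_0(s))=z_d+ug(s)$. Take a slightly larger arc $I'$ on which $\kappa<0$. Let $g=g_0$ on $I$ and $g=1$ outside $I'$. For any profile, the contribution of $I'$ to (5) is $\int_{I'}(\gamma'+\kappa)\,ds\le\pi$. The rest of the curve contributes at most $\lambda L$, so $\lambda\ge\pi/L$. For large $g_0$ this contradicts $\lambda g_0\le\pi^2/(\kappa_0\ell^2)$, and $W$ is empty.

2) An interior gain has a transversal profile. For this profile $\theta+\gamma$ is increasing, so $\theta(s_2)-\theta(s_1)>\gamma(s_1)-\gamma(s_2)>-\pi$.

Conversely, assume (8) and put $\hat\theta(s)=\max_{u\le s}\theta(u)$. The continuous periodic function $\hat\theta-\theta$ takes values in $[0,\pi-2\eta]$ for some $\eta>0$. Convolve the nondecreasing function $\hat\theta-\pi/2+\eta$ with a narrow Gaussian. The result is a smooth function $\phi$ with
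$$\phi'>0,\qquad\phi(s+L)=\phi(s)+2\pi,\qquad|\phi-\theta|<\pi/2.$$
Set $\gamma=\phi-\theta$ and $g=\phi'/\cos^2\gamma$. Then $\gamma$ is a transversal profile at $\lambda=1$, and $\log\mu=-2\oint\phi'\tan\gamma\,ds$. Adding a small constant to $\phi$, and redefining $g$, changes this integral strictly monotonically. We can therefore arrange $\mu\ne1$ and apply Lemma III.1. ∎

## IV. Stability and Convergence Analysis

We return to (1), with positive separation and with both discontinuities. The field and the constants $a,C$ are fixed.

**Lemma IV.1.** *For small $\delta$, every motion exists for all $t\ge0$ and satisfies $\operatorname{dist}(\mathbf r_c,\Gamma)=O(\delta)$. Both statements are uniform in $k_2$.*

*Proof.* Let $\bar z$ be the mean of $z$ over the segment between the agents. While $\mathbf r_c\in U$, both $|\bar z-z_c|$ and $|\bar z-z(\mathbf r_c)|$ are at most $Md^2$ for a constant $M$. The derivative of $\bar z$ under translation along $\mathbf q$ is exactly $D$.

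If $|\bar z-z_d|>\varepsilon+Md^2$, then $\chi=0$, and $\bar z-z_d$ has the sign of $z_c-z_d$. In this case $\frac{d}{dt}|\bar z-z_d|=-k_2|D|\le0$. The initial bound $|\bar z-z_d|\le\varepsilon+Md^2$ therefore persists. Hence $\mathbf r_c$ stays within $O(\delta)$ of $\Gamma$ and never reaches $\partial U$. The velocities are bounded, so the motion is global. ∎

The next lemma allows for motions that stop, chatter, or pass through positions where the baseline is tangent to $\Gamma$.

**Lemma IV.2.** *Suppose $\Gamma$ contains no straight segment. If there is a sequence of motions, with arbitrary values of $k_2$, such that $\delta_j\to0$ and $\int_0^\infty\chi_j\,dt>j$, then $\lambda\in W$.*

*Proof.* The baseline is determined by $\phi$ and $p=\mathbf r_c\cdot\mathbf n$. By (1) and Lemma IV.1,
$$\dot\phi=\chi\big(a\nabla z(\mathbf r_c)\cdot\mathbf q+O(\delta)\big),\qquad \dot p=\chi\big(\beta+O(\delta)\big)-(\mathbf r_c\cdot\mathbf q)\dot\phi. \tag{9}$$
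Introduce the clock $\tau=\int_0^t\chi_j\,dt$. For $\tau\in[0,j]$, let $\mathbf r^j(\tau),\phi^j(\tau),p^j(\tau)$ be the values of $\mathbf r_c,\phi,p$ when the clock first reads $\tau$. We take $\phi^j(0)\in[0,2\pi]$. By (9), $\phi^j$ and $p^j$ are uniformly Lipschitz. The function $\mathbf r^j$ may jump, because the center can slide while the clock is stopped.

*Step 1: a continuous limit exists.* Suppose that, along a subsequence, the center traces paths of diameter at least $\eta>0$ while the clock advances by $o(1)$. The baseline then changes by $o(1)$. A Hausdorff limit of these paths is a connected set of diameter at least $\eta$, contained both in $\Gamma$ and in a line. This is a straight segment, which is excluded.

The functions $\mathbf r^j$ are thus asymptotically equicontinuous. By the Arzelà–Ascoli argument, a subsequence of $(\mathbf r^j,\phi^j,p^j)$ converges locally uniformly on $[0,\infty)$ to a continuous triple $(\mathbf r,\phi,p)$. Here $\mathbf r=\mathbf c(s(\tau))$ with $s$ continuous, and $p=\mathbf r\cdot\mathbf n$.

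Put $\gamma=\phi-\theta(s)$. Passing to the limit in the integral form of (9) shows that $\phi$ and $p$ are $C^1$. It also gives, for every fixed point $\mathbf o$,
$$\frac{d\phi}{d\tau}=ag\cos\gamma,\qquad \frac{d}{d\tau}\big((\mathbf r-\mathbf o)\cdot\mathbf n\big)=\beta-\big((\mathbf r-\mathbf o)\cdot\mathbf q\big)\frac{d\phi}{d\tau}. \tag{10}$$

*Step 2: the limit neither reverses nor converges.* The second derivative displayed in (10) is at least $\beta/2$ whenever $\mathbf r$ is close enough to $\mathbf o$. Suppose $\mathbf r$ took the same value $\mathbf o$ at two nearby times. Then $(\mathbf r-\mathbf o)\cdot\mathbf n$ would vanish at both and increase strictly between them, which is impossible. So $s$ is locally injective, and hence strictly monotone.

If $s$ were bounded, $\mathbf r$ would converge to some $\mathbf o$. Then $(\mathbf r-\mathbf o)\cdot\mathbf n$ would tend to zero while its derivative tended to $\beta$. Therefore $s$ covers a half-line.

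*Step 3: the limit solves (2).* Where $\cos\gamma\ne0$, the implicit function theorem applied to $\mathbf c(s)\cdot\mathbf n=p$ shows that $s$ is $C^1$, with $ds/d\tau=\beta/\cos\gamma$. Since $s$ is monotone, $\cos\gamma$ cannot take both signs. After subtracting a multiple of $\pi$, the function $\gamma$ stays in $[-\pi/2,\pi/2]$.

The Stieltjes measures $d\phi$ and $\lambda g\cos^2\gamma\,ds$ agree where $\cos\gamma\ne0$. Both vanish on the set where $\cos\gamma=0$. Hence $\gamma$, as a function of $s$, solves (2) on a half-line.

Its values at successive multiples of $L$ form a bounded orbit of $P_\lambda$ or of $P_\lambda^{-1}$. This orbit is monotone, so it converges to a fixed point. The periodic solution through that point is a limit of translates of $\gamma$, and is therefore a profile. ∎

We can now prove the main result.

**Theorem IV.3.** *Let Assumption II.1 hold and let $\beta>0$.*

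1. *Suppose $\lambda\notin W$ and $\Gamma$ contains no straight segment. There are $\delta_0,T>0$, independent of $k_2$, such that for $\delta<\delta_0$ every motion stalls, with $\int_0^\infty\chi\,dt\le T$. Its baseline converges to a fixed line, $z_1-z_2\to0$, and $\liminf_{t\to\infty}|z_c-z_d|\ge\varepsilon$.*

2. *Suppose $\lambda$ is interior to $W$, and fix $k_2>0$. Take a transversal hyperbolic profile. Let $\gamma_*$ be this profile if $\mu<1$, and this profile plus $\pi$ if $\mu>1$. There are $\eta,\delta_0>0$ with the following property. Let $\delta<\delta_0$, and consider any motion with $|\phi(0)-\theta(s_0)-\gamma_*(s_0)|<\eta$, where $\mathbf c(s_0)$ is the point nearest to $\mathbf r_c(0)$. This motion keeps $|z_c-z_d|\le\varepsilon$ and circulates, counterclockwise if $\mu<1$ and clockwise if $\mu>1$. Moreover, put*
$$k_*=\beta\max_s|\tan\gamma_*(s)|.$$
*If $k_2>k_*$, then $z_c=z_d$ after a finite time. If $k_2<k_*$, then $|z_c-z_d|$ reaches $\varepsilon$ on every sufficiently late lap.*

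*Proof.* Write $E=z_c-z_d$.

1) If no such $\delta_0,T$ existed, Lemma IV.2 would give $\lambda\in W$. By (9), $\phi$ and $p$ then have finite total variation, so the baseline converges.

The function $E$ is Lipschitz in time and spends at most time $T$ in $(-\varepsilon,\varepsilon)$. Hence $\liminf|E|\ge\varepsilon$, and $E$ eventually has a constant sign $\sigma$. From then on,
$$\sigma\,\dot{\bar z}=-k_2|D|+O(\chi).$$
Since $\bar z$ is bounded, $|D|$ is integrable. It is also Lipschitz, so $D\to0$.

2) Constants in this part may depend on $k_2$. Write $\mathbf r_c=\mathbf c(s)+\xi\mathbf q$ and $\phi=\theta(s)+\gamma$. The Jacobian of this change of variables at $\xi=0$ is $\pm\cos\gamma$. Thus $(s,\gamma,\xi)$ are coordinates near the closed curve $\gamma=\gamma_*(s)$, $\xi=0$. We work in a neighborhood where $|\cos\gamma|$ is bounded below. There Lemma IV.1 gives $\xi=O(\delta)$, and $D=g\cos\gamma+O(\delta)$.

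The $\mathbf n$ component of (1) reads $\dot s\cos\gamma+\xi\dot\phi=\chi(C+az_c)$. Therefore
$$\dot s=\chi\Big(\frac{\beta}{\cos\gamma}+O(\delta)\Big),\qquad \dot\gamma=\dot s\,\big(\lambda g\cos^2\gamma-\kappa+O(\delta)\big). \tag{11}$$

Let $f=-\lambda g\sin2\gamma_*$. Its mean is $\bar f=L^{-1}\log\mu\ne0$. Define
$$w=(\gamma-\gamma_*(s))\exp\Big(-\int_0^s(f-\bar f)\Big),$$
where the exponential factor is periodic. By (11),
$$\dot w=\dot s\,\big(\bar fw+O(w^2)+O(\delta)\big).$$
Our choice of $\gamma_*$ makes $\bar f\dot s\le0$. There are thus constants $\eta_1,M_1>0$ such that
$$\frac{d|w|}{dt}\le-\tfrac12|\bar f|\,|\dot s|\,|w|\quad\text{when }M_1\delta\le|w|\le\eta_1. \tag{12}$$
For small $\eta$ and $\delta$, the motion stays in the coordinate neighborhood forever.

Differentiating the two readings gives
$$\dot E=g\,(\alpha\cos\gamma-\chi\beta\sin\gamma)+O(\delta), \tag{13}$$
where $\alpha\cos\gamma=-k_2|\cos\gamma|\operatorname{sgn}E$ if $E\ne0$. When $|E|>\varepsilon$ we have $\chi=0$, and $|E|$ decreases. Hence $|E|\le\varepsilon$ for all time.

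At almost every time with $|E|=\varepsilon$ we have $\dot E=0$, and (13) gives $\chi\beta\ge k_2|\cos\gamma|-O(\delta)$. When $|E|<\varepsilon$ we have $\chi=1$. So $\chi$ is bounded below almost everywhere by a positive constant. By (11) the motion circulates in the stated direction. By (12), eventually $\gamma-\gamma_*(s)=O(\delta)$.

If $k_2>k_*$, then $k_2|\cos\gamma|-\beta|\sin\gamma|$ eventually exceeds a positive constant independent of $\delta$. By (13), $|E|$ then decreases at a uniform rate whenever it is nonzero. It reaches zero in finite time and stays there.

If $k_2<k_*$, choose a closed arc on which $\beta|\sin\gamma_*|>k_2|\cos\gamma_*|$. Suppose $|E|<\varepsilon$ throughout a late passage over this arc. Then $\chi=1$, and (13) shows that $\dot E$ has constant sign. Both $|\dot E|$ and the passage time have positive lower bounds independent of $\delta$. For small $\delta$, the value of $E$ would change by more than $2\varepsilon$, a contradiction. ∎

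The bound on $\int\chi\,dt$ uses $\alpha$ only through the conclusion of Lemma IV.1. Consequently, no other rule for the common velocity along the baseline can rescue a gain outside $W$ while keeping the center within $O(\delta)$ of such a curve.

## V. Results on Test Functions

For homogeneous fields, one endpoint of the window can be found exactly, even without convexity. Suppose that $\mathbf c\cdot\nabla z$ is constant on $\Gamma$. As in Theorem III.2, this constant is $1/\lambda_0$, where $\lambda_0=A'/(2A)$. Since $\mathbf c\cdot\mathbf y_0>0$, the curve is a polar graph $\mathbf c=\mathbf e/N(\psi)$ with $\mathbf e=(\cos\psi,\sin\psi)$. Put
$$S=\int_0^{2\pi}\big(N^2-N'^2\big)\,d\psi.$$

**Proposition V.1.** *Suppose $\mathbf c\cdot\nabla z$ is constant on $\Gamma$. If $S=0$, then $W=\{\lambda_0\}$. Otherwise $W$ has nonempty interior, and $\lambda_0$ is its left endpoint if $S>0$ and its right endpoint if $S<0$.*

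*Proof.* Use $\psi$ as the parameter and let $Y=\lambda_0\nabla z$. The relations $Y\cdot\mathbf c=1$ and $Y\cdot\mathbf c'=0$ give $Y=N\mathbf e+N'J\mathbf e$. Hence
$$JY'=-N(N+N'')\,\mathbf c,\qquad\det(\mathbf c,JY)=1.$$
At gain $\lambda_0$, the solutions of (4) are therefore $X=u\mathbf c+vJY$, with $v$ constant and $u'=vN(N+N'')$. The monodromy is $(u,v)\mapsto(u+Sv,v)$, so $\det(X(0),X(2\pi))=-Sv^2$.

The solution $X=\mathbf c$ gives a transversal profile, with initial value $x_*$ say. If $S>0$, then $P_{\lambda_0}(x)<x$ except on $x_*+\pi\mathbb Z$. By (3), smaller gains have no fixed point. Slightly larger gains have a fixed point near $x_*$, and it gives a transversal profile. The case $S<0$ is the same with the inequalities reversed. If $S=0$, then $P_{\lambda_0}$ is the identity, and (3) excludes every other gain. ∎

If $z$ is positive away from the origin and homogeneous of degree $m>0$, Euler's identity gives $\lambda_0=1/(mz_d)$. When its level curves are convex, $\lambda$ is thus interior to $W$ exactly when
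$$(m-1)\,a\,z_d>C. \tag{14}$$

*Quadratic fields.* For a positive definite quadratic form, (14) reads $az_d>C$, whatever the eccentricity. On a circle, the profiles are $\tan\gamma=\pm u_0$, where
$$u_0=\sqrt{\frac{az_d-C}{az_d+C}}.$$
By affine invariance, on the ellipse $\mathbf c\propto(R\cos\psi,\sin\psi)$ with $R\ge1$ the baseline has direction $\mathbf c\pm u_0\mathbf c_\psi$. Thus $\tan\gamma=(\mathbf c\pm u_0\mathbf c_\psi)\cdot\mathbf c_\psi/\det(\mathbf c,\mathbf c_\psi)$. Maximizing its absolute value gives
$$k_*=\frac\beta2\Big[\big(R+R^{-1}\big)u_0+\big(R-R^{-1}\big)\sqrt{1+u_0^2}\Big].$$
For the two examples of [1], this yields the following values.

| Field | $R$ | $az_d$ | $C$ | $k_*$ | $k_2$ in [1] |
|---|---|---|---|---|---|
| Ellipse | $\sqrt8$ | 5 | 1 | 17.4 | 0.9 |
| Matyas | 5 | 2 | 1 | 12.8 | 0.99 |

Both choices lie inside the window, which agrees with the circulation reported there. In both, $k_2<k_*$. For these gains, without noise and with small $\delta$, the error of the motions in Theorem IV.3 keeps returning to $\varepsilon$.

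*The distance field.* For $z=\|\mathbf r\|$ we have $W=[1/z_d,\infty)$, whereas $a,C>0$ forces $\lambda<1/z_d$. For any such gains, every motion stalls once $\delta$ is small, however large $k_2$ is. Yet the speed condition of [1] holds in the tolerance band, and the gain condition of [1] holds for large $k_2$. The convergence argument there treats $\gamma=0$ as a rest point because the derivative of $\cos\gamma$ vanishes there. Equation (2) shows that $\gamma$ passes through zero when $\lambda g<\kappa$. Taking $-az_d<C<0$ restores circulation.

*A three-lobed field.* Let $z=\|\mathbf r\|^2(1+b\cos3\psi)^2$, where $\psi$ is the polar angle and $0\le b<1$. Then $\lambda_0=1/(2z_d)$ and $S=2\pi(1-4b^2)/z_d$. The curvature has the sign of $1-8b\cos3\psi$. Theorems III.2 and III.3 and Proposition V.1 give four regimes.

| Range of $b$ | Window |
|---|---|
| $0\le b\le1/8$ | $[\lambda_0,\infty)$ |
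| $1/8<b<1/2$ | $[\lambda_0,\lambda_1]$ for some finite $\lambda_1>\lambda_0$ |
| $b=1/2$ | $\{\lambda_0\}$ |
| $1/2<b<1$ | $[\lambda_1,\lambda_0]$ for some $\lambda_1\in(0,\lambda_0)$ |

The inequality $az_d>C$, which gives circulation on every ellipse of a quadratic field, therefore forces stalling at small $\delta$ once $b\ge1/2$.

## VI. Conclusion

For noise-free measurements and small separation and tolerance, we have determined the gains at which the two-agent law of [1] can follow a smooth closed level curve without straight segments, apart from at most two endpoint values of $\lambda$. Convex curves have a single threshold, bounded sharply by the growth rate of the enclosed area. Nonconvex curves have a bounded window, which may be empty. A second threshold, on $k_2$, separates exact convergence from tracking within the tolerance. Our circulation result is local in the initial angle, and the compactness argument gives no explicit value of $\delta_0$. Quantitative bounds, the behavior at the endpoints, and the effect of measurement noise remain open.
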